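# A Cylinder Theorem for Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

We ask how to recognize a sum of $m$ ridge functions when its directions are unknown. At each point, the $k$th derivative of such a sum is a combination of $m$ powers of real linear forms. We prove the converse, although the linear forms are allowed to vary from point to point. A real analytic function on $\mathbb R^n$ whose derivative of order $2m$ has this property is a sum of $m$ ridge functions and a polynomial. The order $2m$ is best possible, and the case $m=1$ is the cylinder theorem of Hartman and Nirenberg. For linearly independent directions, order four suffices whatever the value of $m$. We also treat finitely differentiable and continuous functions.

## 1. INTRODUCTION

Let $n\ge2$. A function on $\mathbb R^n$ that can be written as $g(\mathbf a\cdot\mathbf x)$, with $\mathbf a\ne\mathbf 0$, is called a ridge function with direction $\mathbf a$. Sums of ridge functions occur as superpositions of plane waves, as projection pursuit models, and as neural networks with one hidden layer. Following Buhmann and Pinkus [4], we write

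$$\mathcal R(\mathbf a^1,\dots,\mathbf a^m)=\Big\{\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x):g_i\in C(\mathbb R)\Big\},$$

and we let $\mathcal R_m$ be the union of these spaces over all choices of $m$ directions. The polynomials of degree at most $k$ are denoted by $\Pi_k$.

Two problems are posed in [4]. One is to recognize the members of $\mathcal R_m$. The other is to find the directions and the $g_i$ of a function known to be a member. The second is solved there, under mild assumptions, by decomposing the derivative of order $2m-1$ at one point. Efficient methods have since been developed [9, 14, 16], and they too start from the promise that the function is, or is close to, a sum of ridge functions.

Less is known about the first problem. For given directions it is settled by linear differential equations [6, 15]. For unknown directions, the suggestion in [4] is to attempt a reconstruction and compare the outcome with the function. Filom, Kording, and Farhoodi [8] show that functions computed by networks satisfy nonlinear differential equations, and they obtain local characterizations for certain architectures.

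There is an obvious necessary condition. Let $D_{\mathbf h}$ denote differentiation along $\mathbf h$, let $d^kf(\mathbf x)$ be the form $\mathbf h\mapsto D_{\mathbf h}^kf(\mathbf x)$, and let $[\mathbf a]$ be the linear form $\mathbf h\mapsto\mathbf a\cdot\mathbf h$. If $f\in\mathcal R_m+\Pi_{k-1}$ is smooth, then at every point

$$d^kf(\mathbf x)=\sum_{i=1}^m c_i\,[\mathbf a^i]^k. \tag{1.1}$$

The least number of real terms in such an expression is called the *rank* of the form. Suppose now only that $d^kf(\mathbf x)$ has rank at most $m$ at each point, with no relation assumed between the directions at different points. Must $f$ belong to $\mathcal R_m+\Pi_{k-1}$?

On a ball the answer is no, however large $k$ may be. On the whole space, for $m=1$ and $k=2$, the answer is yes. This is the cylinder theorem of Hartman and Nirenberg [11]: a $C^2$ function on $\mathbb R^n$ whose Hessian has rank at most one is a ridge function plus an affine function. In this paper we show that the same rigidity holds for every $m$. For real analytic $f$ on $\mathbb R^n$ we prove that

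$$f\in\mathcal R_m+\Pi_{2m-1}\quad\Longleftrightarrow\quad\operatorname{rank}d^{2m}f(\mathbf x)\le m\ \text{ for all }\mathbf x. \tag{1.2}$$

With $2m-1$ in place of $2m$ this is false. The equivalence is a special case of Theorem 3, which needs a much lower order when the directions are in general position. For instance, if $d^4f(\mathbf x)$ can be diagonalized at each point, then one basis diagonalizes it at all points.

Section 2 contains the local theory and Section 3 treats analytic functions. In Section 4 we assume only finite smoothness, and we allow terms to vanish and directions to collide on arbitrary sets. Section 5 gives a criterion for continuous functions of at most exponential growth.

The local theory is largely classical. Proposition 1 belongs to the circle of ideas around Sylvester's catalecticants [12]. For $n=2$, the equations of Proposition 2 are familiar from the moment systems of multiphase geometrical optics [3, 7], and Hankel determinants of derivatives occur among Boillat's Monge–Ampère equations of higher order [2]. The idea of deriving rigidity from a kinetic equation, used in Section 4, appears in another setting in [13]. To our knowledge, the global theorems are new for every $m\ge2$.

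## 2. UNIQUENESS AND LOCAL STRUCTURE

Let $H_k$ be the space of forms of degree $k$, and assume throughout that $k\ge2$. Because $k$th powers span $H_k$, equation (1.1) is equivalent to

$$q(D)f(\mathbf x)=\sum_{i=1}^m c_i\,q(\mathbf a^i),\qquad q\in H_k. \tag{2.1}$$

Thus (1.1) holds for some $c_i$ exactly when $q(D)f(\mathbf x)=0$ for all $q\in H_k$ vanishing at the $\mathbf a^i$. These operators annihilate $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)+\Pi_{k-1}$ in the sense of distributions. The necessity of (1.1) therefore requires no smoothness of the individual $g_i$.

By a *representation* of a form $P$ we mean an expression $P=\sum_{i=1}^m c_i[\mathbf a^i]^k$, real or complex, with nonzero *terms* $c_i[\mathbf a^i]^k$ and pairwise linearly independent directions. We call it *regular* if it has the following two properties.

**(U)** Every complex representation of $P$ with at most $m$ terms consists of the same terms.

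**(H)** The gradients at $\mathbf a^1,\dots,\mathbf a^m$ of a form of degree $k-1$ can be prescribed arbitrarily.

We call the directions *$d$-independent* if the forms $[\mathbf a^i]^d$ are linearly independent. Equivalently, there are $p_i\in H_d$ with $p_i(\mathbf a^j)=\delta_{ij}$. The property persists when $d$ is increased. Linearly independent directions are $1$-independent. Any $m$ pairwise linearly independent directions are $(m-1)$-independent, as one sees by taking products of linear forms for the $p_i$.

**PROPOSITION 1.** *Let $k\ge2d+2$, and consider the forms of degree $k$ that have a real representation with $d$-independent directions. Such a representation is regular, and its number of terms is a lower semicontinuous function of the form. In a $C^1$ family of these forms with a constant number of terms, the $c_i$ and $\mathbf a^i$ can locally be chosen of class $C^1$.*

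*Proof.* Fix $r$ and a linear form $\ell_0$ with $\ell_0(\mathbf a^r)=1$. For any linear form $\ell$, the form $q=p_r^2\,\ell_0^{\,k-2-2d}\ell$ has degree $k-1$ and zero gradient at each $\mathbf a^i$, $i\ne r$. If $\nabla q(\mathbf a^r)=\mathbf 0$, then Euler's identity gives $\ell(\mathbf a^r)=0$, and hence $\nabla\ell=\nabla q(\mathbf a^r)=\mathbf 0$. The map $\ell\mapsto\nabla q(\mathbf a^r)$ is therefore bijective. This proves (H).

Let $N(P)$ be the complex span of the partial derivatives of $P$ of order $k-d-1$. Since $k-d-1\ge d$,

$$N(P)=\operatorname{span}\{[\mathbf a^i]^{d+1}:i=1,\dots,m\}.$$

Thus $m=\dim N(P)$, which is lower semicontinuous.

Suppose that $\mathbf b\neq\mathbf 0$ and $[\mathbf b]^{d+1}=\sum\gamma_i[\mathbf a^i]^{d+1}$. Differentiation along any $\mathbf v$ with $\mathbf v\cdot\mathbf b=0$ gives $\gamma_i(\mathbf v\cdot\mathbf a^i)=0$ for all $i$. Hence $\mathbf b$ is parallel to some $\mathbf a^i$. If $P$ has a second representation with at most $m$ directions $\mathbf b^j$, then the span of the $[\mathbf b^j]^{d+1}$ contains $N(P)$, and so equals it. The two sets of directions therefore agree, and (U) follows.

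Next let $P_j\to P$, all with $m$ terms and with directions of unit length. Then $N(P_j)\to N(P)$, so every limit of directions of the $P_j$ is, up to sign, a direction of $P$. Suppose that two of them tend to $\mathbf a^1$. Taking the limit of a divided difference, we obtain

$$[\mathbf a^1]^d[\mathbf b]=\sum_i\gamma_i[\mathbf a^i]^{d+1}$$

for a unit vector $\mathbf b\perp\mathbf a^1$. Differentiation along $\mathbf b$ expresses $[\mathbf a^1]^d$ through the other $[\mathbf a^i]^d$, which is impossible. So the directions converge one to one, and the terms converge.

Finally, the map $(\mathbf a^i)\mapsto\sum\pm[\mathbf a^i]^k$ is an immersion at these directions, by (H) with $k+1$ in place of $k$. Continuous terms of a $C^1$ family are therefore $C^1$. ∎

The equality of mixed derivatives restricts how the terms in (1.1) can vary. Under (H), it restricts each term separately.

**PROPOSITION 2.** *Let $f$ be $C^{k+1}$ near the origin. Suppose that (1.1) is there a real representation satisfying (H), with $c_i$ and $\mathbf a^i$ of class $C^1$. Normalize the directions so that $\mathbf e\cdot\mathbf a^i=1$ for a fixed vector $\mathbf e$. Then each pair $(c,\mathbf a)=(c_i,\mathbf a^i)$ satisfies*

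$$D_{\mathbf v}\mathbf a=(\mathbf v\cdot\mathbf a)\,D_{\mathbf e}\mathbf a,\qquad D_{\mathbf v}c=D_{\mathbf e}\big(c\,(\mathbf v\cdot\mathbf a)\big),\qquad \mathbf v\in\mathbb R^n. \tag{2.2}$$

*If $c$ and $\mathbf a$ are $C^2$, put $\boldsymbol\alpha(t)=\mathbf a(t\mathbf e)$, $\omega(t)=c(t\mathbf e)$ and $G(t,\mathbf x)=\boldsymbol\alpha(t)\cdot\mathbf x-t$. Define $t=t(\mathbf x)$ near the origin by $G(t,\mathbf x)=0$. Then*

$$\mathbf a(\mathbf x)=\boldsymbol\alpha(t),\qquad c(\mathbf x)=-\frac{\omega(t)}{G_t(t,\mathbf x)}. \tag{2.3}$$

*Proof.* Let $q\in H_{k-1}$. By (2.1),

$$D_{\mathbf e}q(D)f=\sum_i c_i\,q(\mathbf a^i),\qquad D_{\mathbf v}q(D)f=\sum_i c_i(\mathbf v\cdot\mathbf a^i)\,q(\mathbf a^i).$$

Apply $D_{\mathbf v}$ to the first equation and $D_{\mathbf e}$ to the second, and subtract. With Euler's identity this gives $\sum_i\mathbf b^i\cdot\nabla q(\mathbf a^i)=0$, where

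$$\mathbf b^i=\frac{D_{\mathbf v}c_i-D_{\mathbf e}(c_i(\mathbf v\cdot\mathbf a^i))}{k-1}\,\mathbf a^i+c_i\big(D_{\mathbf v}\mathbf a^i-(\mathbf v\cdot\mathbf a^i)D_{\mathbf e}\mathbf a^i\big).$$

By (H), every $\mathbf b^i$ vanishes. The inner product with $\mathbf e$ gives the second equation of (2.2), and the first then follows.

Along a line parallel to $\mathbf v$, the function $\mathbf v\cdot\mathbf a$ satisfies a homogeneous linear differential equation. If it vanishes at one point, it vanishes along the line, and $\mathbf a$ is constant there. This proves that $\mathbf a(\mathbf x)=\boldsymbol\alpha(t)$.

Implicit differentiation gives $D_{\mathbf e}t=-1/G_t$ and $D_{\mathbf v}t=(\mathbf v\cdot\mathbf a)D_{\mathbf e}t$. So $D_{\mathbf e}t$ satisfies the same equation as $c$, and $c/D_{\mathbf e}t$ is constant on the level sets of $t$. At $t\mathbf e$ this quotient equals $\omega(t)$. ∎

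*Remark.* Conversely, take any smooth $\omega$ and $\boldsymbol\alpha$ with $\mathbf e\cdot\boldsymbol\alpha=1$. Then the term $c[\mathbf a]^k$ defined by (2.3) is the $k$th derivative of

$$\frac1{(k-1)!}\int_0^{t(\mathbf x)}G(s,\mathbf x)^{k-1}\omega(s)\,ds.$$

Locally, then, the hyperplanes may turn in an arbitrary way. One could exclude this by requiring $d^{k+1}f$ to use the same directions as $d^kf$. With a single order at our disposal, the argument has to be global.

## 3. $C^\omega(\mathbb R^n)$

We write $C^\omega(\mathbb R^n)$ for the real analytic functions on $\mathbb R^n$.

**THEOREM 3.** *Let $f\in C^\omega(\mathbb R^n)$. Suppose that $d^kf(\mathbf x)$ has rank at most $m$ on a dense subset of $\mathbb R^n$, and that it has a regular representation with $m$ terms at each point of some nonempty open set. Then*

$$f(\mathbf x)=p(\mathbf x)+\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x),\qquad\mathbf x\in\mathbb R^n, \tag{3.1}$$

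*with $p\in\Pi_{k-1}$ and analytic $g_i$. The $\mathbf a^i$ are the directions of any one of these regular representations.*

*Proof.* A turning family of hyperplanes either has an envelope or rotates about a fixed axis. We shall see that an envelope produces nonreal directions, and that an axis produces a singularity of $f$.

*Step 1. Algebraic preparation.* Let $V$ be the Zariski closure of $\{d^kf(\mathbf x):\mathbf x\in\mathbb R^n\}$ among the complex forms. A polynomial that does not vanish identically on $V$ becomes a nonzero analytic function of $\mathbf x$ when evaluated at $d^kf(\mathbf x)$. Hence $V$ is irreducible, and the image of each nonempty open subset of $\mathbb R^n$ is Zariski dense in $V$. By Chevalley's theorem, the forms with a regular representation of $m$ terms make up a constructible set. They therefore include a nonempty Zariski open subset $V_0$ of $V$.

The pairs $(P,\mathbf a)\in V_0\times\mathbb P^{n-1}(\mathbb C)$ in which $\mathbf a$ is a direction of $P$ form a constructible set with finite fibres. Let $W$ be its Zariski closure. The added points form a set of dimension less than $\dim V$. Moreover, a dominant, generically finite map of complex varieties is an unramified covering over a nonempty Zariski open set. (See [17] for these facts.) After shrinking $V_0$, we may thus assume that it is a manifold on which the directions are locally holomorphic, and that

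$$P\in V_0,\quad (P,\mathbf a)\in W\quad\Longrightarrow\quad\mathbf a\text{ is a direction of }P. \tag{3.2}$$

The set $\Omega=\{\mathbf x:d^kf(\mathbf x)\in V_0\}$ is open and dense. On it the directions, and hence the coefficients, are locally analytic. By (U) the directions are real on a dense subset, so they are real throughout $\Omega$.

Place the origin at a point of $\Omega$ near which each direction is either constant or has nonzero derivative. Let $\mathbf a^1,\dots,\mathbf a^r$ be the nonconstant ones. We shall prove that $r=0$.

*Step 2. There is no envelope.* Apply Proposition 2 to one of these $r$ directions. By (2.2), $\boldsymbol\alpha'\ne\mathbf 0$ on an interval $I$ about $0$. The solutions of $G(t,\mathbf x)=0$ are parametrized by

$$\mathbf x=\mathbf w+(t-\boldsymbol\alpha(t)\cdot\mathbf w)\,\mathbf e,\qquad t\in I,\quad\mathbf w\perp\mathbf e.$$

For small $t$ and $\mathbf w$ we have

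$$\big(d^kf(\mathbf x),\boldsymbol\alpha(t)\big)\in W. \tag{3.3}$$

By analytic continuation, (3.3) holds for all $t\in I$ and all $\mathbf w\perp \mathbf e$. It also holds in a complex neighbourhood of each such $(t,\mathbf w)$.

Suppose that $G=G_t=0$ and $G_{tt}\ne0$ at some $(t_0,\mathbf x^0)\in I\times\mathbb R^n$. Let $\varepsilon$ be small and of the sign of $G_{tt}$ there. The function

$$G(t,\mathbf x^0+\varepsilon\mathbf e)=G(t,\mathbf x^0)+\varepsilon$$

has two zeros near $t_0$, by Rouché's theorem, and neither is real. The same is true of $G(\cdot,\mathbf x)$ for some $\mathbf x\in\Omega$ close to $\mathbf x^0+\varepsilon\mathbf e$. Let $t$ be one of its zeros. By (3.2) and (3.3), $\boldsymbol\alpha(t)$ is a direction of $d^kf(\mathbf x)$. Since $\mathbf e\cdot\boldsymbol\alpha(t)=1$, it is a real vector, so $\boldsymbol\alpha(t)=\boldsymbol\alpha(\bar t)$. This contradicts the injectivity of $\boldsymbol\alpha$ in a complex neighbourhood of $t_0$.

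Thus, for each $t\in I$, the affine function $G_{tt}(t,\cdot)$ vanishes wherever $G(t,\cdot)$ and $G_t(t,\cdot)$ both vanish. The gradients $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ of the latter two are linearly independent, because $\mathbf e\cdot\boldsymbol\alpha=1$ and $\mathbf e\cdot\boldsymbol\alpha'=0$. So $G_{tt}$ is a linear combination of $G$ and $G_t$, with coefficients analytic in $t$. Solving this differential equation, we find

$$G(t,\mathbf x)=A(t)u(\mathbf x)+B(t)v(\mathbf x),\qquad u=G(0,\cdot),\quad v=G_t(0,\cdot),$$

where $A(0)=B'(0)=1$ and $A'(0)=B(0)=0$. All the hyperplanes contain the axis $\{u=v=0\}$, which is nonempty.

Near the origin $v\ne0$, and $t(\mathbf x)$ is an analytic function of $u/v$, determined by $B(t)/A(t)=-u/v$. Put $\mathbf b(\mathbf x)=v\nabla u-u\nabla v$. Then $\boldsymbol\alpha(t)=A(t)\mathbf b/v$ and $G_t=v\,(A'u/v+B')$. By (2.3), our term equals

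$$\gamma(\mathbf x)[\mathbf b(\mathbf x)]^k,\qquad\gamma=v^{-k-1}\rho(u/v), \tag{3.4}$$

for a function $\rho$ analytic near $0$.

*Step 3. The function $\rho$ is rational.* Near the origin, $d^kf$ is now a combination of the forms $[\mathbf b^i(\mathbf x)]^k$, $i\le r$, and $[\mathbf a^i]^k$, $i>r$. These depend polynomially on $\mathbf x$, and they are linearly independent by (H). Cramer's rule therefore gives $\Delta\gamma=\psi$ near the origin, where $\Delta$ is a nonzero polynomial and $\psi\in C^\omega(\mathbb R^n)$.

Take a point $\mathbf z$ of the axis, and put $\mathbf x_s=\mathbf z+s(\mathbf x-\mathbf z)$. By (3.4),

$$s^{k+1}\psi(\mathbf x_s)\,\Delta(\mathbf x)=\psi(\mathbf x)\,\Delta(\mathbf x_s)$$

for $\mathbf x$ near $\mathbf 0$ and $s$ near $1$, and hence for all $\mathbf x$ and $s$. Expand both sides at $s=0$. The Taylor coefficients of $\psi(\mathbf x_s)$ and $\Delta(\mathbf x_s)$ are polynomials in $\mathbf x$, and those of $\Delta(\mathbf x_s)$ are not all zero. It follows that $\psi$ is rational. So are $\gamma$ and $\rho$.

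*Step 4. There is no axis.* Suppose that $r\ge1$. By linear independence, there is a linear functional $L$ on $H_k$ with $L([\mathbf a^i]^k)=0$ for $i>r$ and $L(d^kf(\mathbf 0))\ne0$. The function $R(\mathbf x)=L(d^kf(\mathbf x))$ is analytic on $\mathbb R^n$. By (3.4) and Step 3, near the origin

$$R=\sum_{i=1}^r R_i(u_i,v_i), \tag{3.5}$$

where each $R_i$ is a rational function of two variables, homogeneous of degree $-1$.

Write the right-hand side as $M_1/M_2$ in lowest terms over $\mathbb C$. Each irreducible factor of $M_2$ is a complex linear combination of some $u_i$ and $v_i$. It therefore vanishes at a real point, namely at any point of the $i$th axis. The identity $M_2R=M_1$ holds on $\mathbb R^n$, and hence in a complex neighbourhood of that point. Thus $M_1$ vanishes on an open piece of the complex hyperplane defined by the factor, and the factor divides $M_1$. Consequently $M_2$ is constant, and $R$ is a polynomial. But the right-hand side of (3.5) tends to zero along almost every ray. Hence $R=0$, a contradiction.

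All directions are therefore constant near the origin. By analyticity, $d^kf=\sum c_i[\mathbf a^i]^k$ on $\mathbb R^n$, with these fixed $\mathbf a^i$ and with analytic $c_i$. By (2.2), $D_{\mathbf v}c_i=0$ for $\mathbf v\perp\mathbf a^i$, first near the origin and then everywhere. So $c_i(\mathbf x)=g_i^{(k)}(\mathbf a^i\cdot\mathbf x)$ for some analytic $g_i$, and (3.1) follows. The last assertion follows from (U). ∎

**COROLLARY 4.** *Let $f\in C^\omega(\mathbb R^n)$.*

(a) *Let $k\ge2d+2$. Then $f$ is the sum of an element of $\Pi_{k-1}$ and at most $m$ ridge functions with $d$-independent directions if and only if each $d^kf(\mathbf x)$ has a real representation with at most $m$ terms and $d$-independent directions.*

(b) *The equivalence (1.2) holds. When its conditions are met, $f\in\mathcal R_m$ if and only if $T\in\mathcal R_m$, where $T$ is the Taylor polynomial of degree $2m$ at any one point where $d^{2m}f$ has maximal rank.*

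(c) *If each $d^4f(\mathbf x)$ has the form $\sum c_ih_i^4$ in some real basis depending on $\mathbf x$, then in one fixed system of linear coordinates $f=p+\sum_{i=1}^n g_i(x_i)$ with $p\in\Pi_3$.*

*Proof.* Necessity in (a) was noted after (2.1). For sufficiency, Proposition 1 shows that the largest number of terms is attained on an open set, and that the representations there are regular. So Theorem 3 applies. The choice $d=m-1$ gives (1.2), and $d=1$ gives (c).

For the rest of (b), write $f$ as in (3.1), using just the directions $\mathbf a^i$ of $d^{2m}T$. Then $f-T$ is a sum of ridge functions with these directions. Suppose that either $f$ or $T$ lies in $\mathcal R(\mathbf b^1,\dots,\mathbf b^m)$. Any $2m$ or fewer pairwise linearly independent directions are $2m$-independent, so each $\mathbf a^i$ is parallel to some $\mathbf b^j$. Hence $f-T$ lies in the same space. ∎

*Remark.* For generic directions, Theorem 3 reaches further than Corollary 4. Let $k\ge4$ and

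$$mn<\binom{n+k-2}{k-1}.$$

A generic representation with $m$ terms then satisfies (H), by the theorem of Alexander and Hirschowitz [1], and (U), by that of Chiantini, Ottaviani, and Vannieuwenhoven [5]. The exceptional cases of both theorems lie outside this range. Thus (3.1) holds if the rank is at most $m$ everywhere and $d^kf$ is a generic form of rank $m$ at a single point. For the fourth derivative, this covers all $m<(n+1)(n+2)/6$.

*Remark.* The orders $2m$ and $2d+2$ cannot be lowered. For $m\ge2$ consider

$$f(x,y)=\sum_{j=1}^m(x+jy)^{2m-1}+\varepsilon e^{-x^2-y^2}.$$

The map $(\mathbf a^j)\mapsto\sum[\mathbf a^j]^{2m-1}$ acts between spaces of dimension $2m$. By (H) for $k=2m$, it is a local diffeomorphism at pairwise linearly independent directions. For small $\varepsilon\ne0$, therefore, $d^{2m-1}f$ has a real representation with $m$ terms at every point. Yet $f$ is not a polynomial plus any finite sum of ridge functions, since no nonzero operator with constant coefficients annihilates the Gaussian. The case $m=2$ shows that the third derivative does not suffice in (c).

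*Remark.* It is essential that the directions be real, and that they be real on the whole space. The polynomial

$$f(x,y)=\frac{x^3y}{6}-\frac{x^2y^3}{12}+\frac{xy^5}{60}-\frac{y^7}{840}$$

satisfies

$$d^4f=\frac{[(1,\lambda_+)]^4-[(1,\lambda_-)]^4}{\lambda_+-\lambda_-}$$

off the parabola $y^2=4x$, where $\lambda_\pm$ are the roots of $\lambda^2+y\lambda+x=0$. (This is a trace of the kind that occurs in Abel's theorem [10].) The directions are real in the region $y^2>4x$, which contains a half-plane, but they are nowhere locally constant.

Here is an application to independent components. Let $X$ be a random vector for which $K(\boldsymbol\xi)=\log Ee^{\boldsymbol\xi\cdot X}$ is finite on $\mathbb R^n$. Then $d^4K(\boldsymbol\xi)$ is the fourth cumulant of the law of $X$ tilted by $e^{\boldsymbol\xi\cdot X}$.

**COROLLARY 5.** *The fourth cumulant of every exponential tilt of $X$ is diagonal in some real basis if and only if, for some Gaussian vector $Z$ independent of $X$, the coordinates of $X+Z$ in some basis are independent.*

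*Proof.* Adding $Z$ does not change $d^4K$, which gives one implication. For the other, Corollary 4(c) gives $K=p+\sum g_i(\xi_i)$ in suitable coordinates, and we may assume that $p\in\Pi_3$ has only mixed monomials. The function $K$ is convex. Since $\partial_i^2K\ge0$, no monomial $\xi_i^2\xi_j$ occurs in $p$. The inequality $(\partial_i\partial_jp)^2\le g_i''(\xi_i)g_j''(\xi_j)$ then excludes the monomials $\xi_i\xi_j\xi_l$. So $p$ is a quadratic form. Take $Z$ with cumulant generating function $C|\boldsymbol\xi|^2-p$, where $C$ is large. ∎

## 4. $C^{k+1}(\mathbb R^n)$

Without analyticity, the case in which no term ever vanishes is still simple.

**THEOREM 6.** *Let $k\ge2d+2$ and $f\in C^{k+1}(\mathbb R^n)$. If each $d^kf(\mathbf x)$ has a real representation with exactly $m$ terms and $d$-independent directions, then $f\in\mathcal R_m+\Pi_{k-1}$.*

*Proof.* By Proposition 1 and simple connectivity, the directions are given by $m$ unit vector fields of class $C^1$ on $\mathbb R^n$. By (2.2), each such field satisfies $D_{\mathbf v}\mathbf a=(\mathbf v\cdot\mathbf a)D_{\mathbf a}\mathbf a$. As in the proof of Proposition 2, it is constant on the whole hyperplane $\mathbf x+\mathbf a(\mathbf x)^\perp$. Nonparallel hyperplanes meet, so $\mathbf a$ is constant. By (2.2) again, its coefficient is a function of $\mathbf a\cdot\mathbf x$. ∎

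When the rank may drop, the conclusion has to change. Take any number of pairwise nonparallel strips in the plane, no three of which meet. Add up ridge functions whose $k$th derivatives are bump functions supported on these strips. The rank is at most two everywhere, although the number of directions is arbitrarily large. What remains true is that the directions cannot turn, and that the terms extend along complete hyperplanes.

**THEOREM 7.** *Let $k\ge2m$ and $f\in C^{k+1}(\mathbb R^n)$, and suppose that $\operatorname{rank}d^kf\le m$ everywhere. The open balls on which the rank is constant cover a dense set. On each such ball $B$, with rank $r$,*

$$f(\mathbf x)=p(\mathbf x)+\sum_{i=1}^r g_i(\mathbf a^i\cdot\mathbf x),\qquad p\in\Pi_{k-1}.$$

*Moreover, $g_i^{(k)}(\mathbf a^i\cdot\mathbf z)[\mathbf a^i]^k$ is a term of the shortest representation of $d^kf(\mathbf z)$ at every point $\mathbf z$ of the slab $B+(\mathbf a^i)^\perp$.*

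For $m=1$ all the slabs must be parallel, and we recover the cylinder theorem for $C^3$ functions.

In the plane we can also allow directions to coincide. Let $Q_r$ be the compact set of products of $r$ real linear forms in two variables, each with a coefficient vector of unit length. For $r\le m$, call $p\in Q_r$ *admissible* at $\mathbf x=(x,y)$ if

$$(pq)(D)f(\mathbf x)=0\qquad\text{for all }q\in H_{k-r}. \tag{4.1}$$

When $k=2m$, an admissible $p\in Q_m$ exists exactly when

$$\det\Big(\partial_x^{\,2m-i-j}\partial_y^{\,i+j}f\Big)_{i,j=0}^m=0$$

and some nonzero null vector of this matrix is the coefficient vector of a form with only real zeros.

**THEOREM 8.** *Let $k\ge2m$ and $f\in C^\infty(\mathbb R^2)$, and suppose that at each point some $p\in Q_m$ is admissible. Then $p$ can be chosen locally constant on a dense open set. If $f$ is analytic, then $p(D)(f-f_0)=0$ on $\mathbb R^2$ for a single $p\in Q_m$ and some $f_0\in\Pi_{k-1}$.*

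Both theorems rest on two lemmas. In them we assume that $k\ge2m$, that $f\in C^{k+1}(\mathbb R^2)$, and that some $p\in Q_m$ is admissible at each point. Individual terms may be unbounded where directions collide. We therefore combine them into one distribution on the set of directions.

Let $E_j$ be the space of $C^\infty$ functions on $\mathbb R^2\setminus\{\mathbf 0\}$ with $\phi(s\boldsymbol\xi)=s^j\phi(\boldsymbol\xi)$ for all real $s\ne0$. Let $\|\phi\|$ be the $C^{2m}$ norm on the unit circle. If $p\in Q_r$, $r\le2m$ and $j\ge r-1$, then each $\phi\in E_j$ can be divided by $p$:

$$\phi=q+p\psi,\qquad q\in H_j,\quad\psi\in E_{j-r},\quad\|q\|\le C\|\phi\|. \tag{4.2}$$

Here $C$ depends only on $j$ and $m$. Indeed, if $\ell\in Q_1$ vanishes at the unit vector $\mathbf a$, then $\phi=\phi(\mathbf a)[\mathbf a]^j+\ell\psi$, and $\psi$ is bounded in terms of $\phi$ with the loss of one derivative. We repeat this for the $r$ factors of $p$.

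For $\phi\in E_k$, divide by a form $p$ admissible at $\mathbf x$, and set

$$\mu_{\mathbf x}(\phi)=q(D)f(\mathbf x).$$

Two possible remainders differ by a form that vanishes at the zeros of $p$ with their multiplicities. This form is divisible by $p$, so $\mu_{\mathbf x}$ is well defined by (4.1). It is the unique linear functional that equals $q\mapsto q(D)f(\mathbf x)$ on $H_k$ and vanishes on the multiples of $p$. In particular, if (1.1) holds with real directions, then $\mu_{\mathbf x}(\phi)=\sum c_i\phi(\mathbf a^i)$.

**LEMMA 9.** *The functional $\mu_{\mathbf x}$ does not depend on the choice of $p$. For $\mathbf x$ and $\mathbf z$ in a bounded set,*

$$|\mu_{\mathbf x}(\phi)|\le C\|\phi\|,\qquad|\mu_{\mathbf x}(\phi)-\mu_{\mathbf z}(\phi)|\le C|\mathbf x-\mathbf z|\,\|\phi\|. \tag{4.3}$$

*For each $\phi\in E_{k-1}$ we have, in the sense of distributions,*

$$\partial_y\,\mu_{\mathbf x}(\xi_1\phi)=\partial_x\,\mu_{\mathbf x}(\xi_2\phi). \tag{4.4}$$

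*Proof.* Let $p$ be admissible at $\mathbf x$ and $\tilde p$ at $\mathbf z$, and divide $\phi$ by $p\tilde p$. The same remainder $q$ then serves at both points, so

$$\mu_{\mathbf x}(\phi)=q(D)f(\mathbf x),\qquad\mu_{\mathbf z}(\phi)=q(D)f(\mathbf z).$$

This gives (4.3). With $\mathbf z=\mathbf x$ it gives the independence of $p$.

The functions differentiated in (4.4) are locally Lipschitz. It thus suffices to prove (4.4) at a point $\mathbf x$ where both derivatives exist. Let $\mathbf z_j'\to\mathbf x$ horizontally and $\mathbf z_j''\to\mathbf x$ vertically, and choose admissible $p_j',p_j''\in Q_m$ at these points. Passing to subsequences, we have $p_j'\to p'$ and $p_j''\to p''$. Both limits are admissible at $\mathbf x$. Because $k-1\ge2m-1$, we can write

$$\phi=q+p'p''\psi.$$

The form $q$ contributes $\partial_x\partial_yq(D)f$ to both sides of (4.4). As for the other part, $\mu_{\mathbf x}(\xi_2p'p''\psi)=0$, and by (4.3)

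$$\mu_{\mathbf z_j'}(\xi_2p'p''\psi)=(\mu_{\mathbf z_j'}-\mu_{\mathbf x})\big(\xi_2(p'-p_j')p''\psi\big)=o(|\mathbf z_j'-\mathbf x|).$$

So it contributes nothing to the right-hand side. By the same argument with $\mathbf z_j''$, it contributes nothing to the left-hand side. ∎

We now write directions as $(1,\lambda)$. For a test function $\phi(\lambda)$, put

$$\nu_{x,y}(\phi)=\mu_{(x,y)}\big(\xi_1^k\,\phi(\xi_2/\xi_1)\big).$$

By Lemma 9, $\nu$ defines a distribution in $(x,y,\lambda)$ that satisfies $\partial_y\nu=\lambda\,\partial_x\nu$. Let $\Phi(t,\lambda)$ be a test function, and test this equation against $\zeta(y)\Phi(x+\lambda y,\lambda)$ for arbitrary test functions $\zeta$. It follows that the continuous function

$$J(y)=\int_{-\infty}^{\infty}\nu_{x,y}\big(\Phi(x+\lambda y,\lambda)\big)\,dx \tag{4.5}$$

is constant.

**LEMMA 10.** *Suppose that, for $t$ near $0$ and $\phi$ supported near $\lambda_0$,*

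$$\nu_{t,0}(\phi)=\sum_{j=0}^s c_j(t)\,\phi^{(j)}(\Lambda(t)),\qquad\Lambda(0)=\lambda_0,\quad c_s(0)\ne0.$$

*Assume that $\Lambda\in C^1$ if $s=0$, and that $\Lambda\in C^\infty$ otherwise. Then $\Lambda'(0)=0$. If $s=0$ and $\Lambda$ is constant, then for every $y$ we have $\nu_{-\lambda_0y,\,y}(\phi)=c_0(0)\phi(\lambda_0)$ whenever $\phi$ is supported sufficiently near $\lambda_0$.*

*Proof.* By (4.3), $c_s$ is continuous, and we may assume that it is positive. Suppose that $\Lambda'(0)\ne0$, and put $y_0=1/\Lambda'(0)$. Let $\chi(t,\lambda)\ge0$ be a test function of small support, equal to $1$ near $(0,\lambda_0)$. Let $\eta\ge0$ be a test function equal to $1$ on $[-1,1]$. In (4.5) take

$$\Phi(t,\lambda)=\chi(t,\lambda)\,(\lambda-\Lambda(t))^s\;\eta\Big(\frac{t-(\lambda-\lambda_0)y_0}{\delta}\Big).$$

At $y=y_0$ the last factor becomes $\eta((x+\lambda_0y_0)/\delta)$, which does not involve $\lambda$. By (4.3), $J(y_0)=O(\delta)$ as $\delta\to0$. On the other hand,

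$$J(0)=s!\int c_s(t)\,\chi(t,\Lambda(t))\,\eta\Big(\frac{t-(\Lambda(t)-\lambda_0)y_0}{\delta}\Big)\,dt.$$

The integrand is nonnegative, and $t-(\Lambda(t)-\lambda_0)y_0=o(t)$. Hence $J(0)/\delta\to\infty$. This contradicts $J(0)=J(y_0)$.

For the last assertion, take $\Phi(t,\lambda)=\eta(t-(\lambda-\lambda_0)y)\phi(\lambda)$, where $\eta$ and $\phi$ are now arbitrary test functions supported close to $0$ and $\lambda_0$. The equality $J(y)=J(0)$ reads

$$\int\eta(x+\lambda_0y)\,\nu_{x,y}(\phi)\,dx=\phi(\lambda_0)\int\eta(t)\,c_0(t)\,dt.$$

Let $\eta$ run through an approximate identity. ∎

*Proof of Theorem 7.* By Proposition 1 with $d=m-1$, the rank is lower semicontinuous. A bounded, lower semicontinuous, integer-valued function is locally constant on a dense open set. On $B$ the terms are locally $C^1$, and they satisfy (2.2).

Fix $\mathbf x\in B$, and normalize the directions near $\mathbf x$ by $\mathbf e\cdot\mathbf a^i=1$. For any $\mathbf w$, the $k$th derivative of

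$$(t,y)\mapsto f(\mathbf x+t\mathbf e+y\mathbf w) \tag{4.6}$$

has rank at most $m$ on all of $\mathbb R^2$. So the lemmas apply to this function. For small $t$ we have $\nu_{t,0}(\phi)=\sum c_i\phi(\mathbf a^i\cdot\mathbf w)$, with $c_i$ and $\mathbf a^i$ evaluated at $\mathbf x+t\mathbf e$. For almost every $\mathbf w$ the numbers $\mathbf a^i(\mathbf x)\cdot\mathbf w$ are distinct, and Lemma 10 gives $\mathbf w\cdot D_{\mathbf e}\mathbf a^i(\mathbf x)=0$. Thus $D_{\mathbf e}\mathbf a^i=\mathbf 0$. By (2.2), the directions are constant on $B$, and each $c_i$ is a function of $\mathbf a^i\cdot\mathbf x$ there. This gives the stated form of $f$.

Now let $\mathbf z\in B+(\mathbf a^1)^\perp$. Only finitely many directions occur on $B$ or at $\mathbf z$. We can therefore choose $\mathbf x\in B$ so that $\mathbf w=\mathbf z-\mathbf x$ is orthogonal to $\mathbf a^1$, but to none of those directions that are not parallel to $\mathbf a^1$. Apply the last part of Lemma 10 to (4.6), with $\lambda_0=0$ and $y=1$. It shows that $\nu_{0,1}$ has mass $c_1(\mathbf x)$ at $\lambda=0$. By the choice of $\mathbf w$, this mass can come only from a term $c_1(\mathbf x)[\mathbf a^1]^k$ of $d^kf(\mathbf z)$. ∎

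*Proof of Theorem 8.* Let $r(\mathbf x)$ be the least degree of an admissible form, and let $p_{\mathbf x}$ be one of that degree. Since each $Q_r$ is compact, $r(\mathbf x)$ is lower semicontinuous. It is thus locally constant on a dense open set, to which we restrict attention.

The functional $\mu_{\mathbf x}$ is a combination of derivatives at the zeros of $p_{\mathbf x}$. At a zero of multiplicity $s+1$ they have order at most $s$. The derivative of order $s$ does occur, for otherwise a factor of $p_{\mathbf x}$ could be removed.

Suppose that some $\tilde p\in H_r$ satisfies (4.1). Division by $p_{\mathbf x}$ shows that $\mu_{\mathbf x}(\tilde p\phi)=0$ for all $\phi\in E_{k-r}$. Hence $\tilde p$ vanishes at each zero of $p_{\mathbf x}$ with full multiplicity, and it is a constant multiple of $p_{\mathbf x}$. The linear system (4.1) therefore has a one-dimensional solution space, which depends smoothly on $\mathbf x$.

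The number of distinct zeros of $p_{\mathbf x}$ is also lower semicontinuous. On a smaller dense open set, then, the multiplicities are locally constant. There each zero is a smooth function of $\mathbf x$, being a simple zero of a derivative of $p_{\mathbf x}$. Place the origin at any point of this set. Lemma 10 applies for all but finitely many choices of the $x$-axis. So each zero has vanishing derivative, and $p_{\mathbf x}$ is locally constant up to a scalar. Multiplying by a fixed element of $Q_{m-r}$ gives the required $p$.

If $f$ is analytic, then $p(D)f$ agrees with an element of $\Pi_{k-m-1}$ on an open set, and hence everywhere. The operator $p(D)$ maps $\Pi_{k-1}$ onto $\Pi_{k-m-1}$, which provides $f_0$. ∎

*Remark.* Hartman and Nirenberg need only $f\in C^2$. We do not know whether $C^{k+1}$ can be replaced by $C^k$ in Theorems 6 and 7 when $m\ge2$.

## 5. $C(\mathbb R^n)$

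The members of $\mathcal R_m$ need not be differentiable. Moreover, the example with strips shows that the rank of the derivatives cannot decide membership even for $C^\infty$ functions. Both difficulties disappear when derivatives are replaced by Hermite coefficients.

Let $\kappa_\varepsilon(\mathbf x)=(2\pi\varepsilon)^{-n/2}e^{-|\mathbf x|^2/(2\varepsilon)}$, and put

$$P_{\mathbf x}(\mathbf h)=\int_{\mathbb R^n}f(\mathbf z)\,(D_{\mathbf h}^k\kappa_1)(\mathbf x-\mathbf z)\,d\mathbf z.$$

Up to normalization, the coefficients of this form are the Hermite coefficients of degree $k$ of $f(\mathbf x+\cdot)$. Forms of this kind are the input of the tensor method in [14].

**THEOREM 11.** *Let $f\in C(\mathbb R^n)$ satisfy $|f(\mathbf x)|\le Ce^{C|\mathbf x|}$, and let $k\ge2d+2$. Then $f$ is the sum of an element of $\Pi_{k-1}$ and at most $m$ continuous ridge functions with $d$-independent directions if and only if each $P_{\mathbf x}$ has a real representation with at most $m$ terms and $d$-independent directions. In particular, for $k=2m$,*

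$$f\in\mathcal R_m+\Pi_{2m-1}\quad\Longleftrightarrow\quad\operatorname{rank}P_{\mathbf x}\le m\ \text{ for all }\mathbf x.$$

*Proof.* The functions $F_\varepsilon=f*\kappa_\varepsilon$ are entire, and $P_{\mathbf x}=d^kF_1(\mathbf x)$. Convolution commutes with the operators $q(D)$, so necessity follows from the discussion after (2.1).

Conversely, Corollary 4(a) gives $d$-independent directions $\mathbf a^1,\dots,\mathbf a^r$, with $r\le m$, such that

$$F_1\in\mathcal R(\mathbf a^1,\dots,\mathbf a^r)+\Pi_{k-1}.$$

Convolution with $\kappa_1$ is a bijection of $\Pi_{k-1}$. After subtracting a polynomial from $f$, we may thus assume that $F_1\in\mathcal R(\mathbf a^1,\dots,\mathbf a^r)$.

Let $\mathcal P$ be the ideal of polynomials vanishing on the lines $\mathbb R\mathbf a^i$. We use the theorem of Lin and Pinkus [15], quoted as Theorem 3 in [4]. It states that a continuous function lies in $\mathcal R(\mathbf a^1,\dots,\mathbf a^r)$ exactly when it is a locally uniform limit of polynomials annihilated by all $q(D)$, $q\in\mathcal P$.

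For $q\in\mathcal P$ and $0<\varepsilon<1$,

$$\big(q(D)F_\varepsilon\big)*\kappa_{1-\varepsilon}=q(D)F_1=0.$$

Convolution with a Gaussian is injective on continuous functions of at most exponential growth, by the uniqueness theorem for the Laplace transform. Hence $q(D)F_\varepsilon=0$. Since $\mathcal P$ is a homogeneous ideal, the Taylor polynomials of $F_\varepsilon$ satisfy the same equations. They converge locally uniformly to $F_\varepsilon$, and $F_\varepsilon\to f$ locally uniformly as $\varepsilon\to0$. Therefore $f\in\mathcal R(\mathbf a^1,\dots,\mathbf a^r)$. ∎

## REFERENCES

1. J. Alexander and A. Hirschowitz, Polynomial interpolation in several variables, *J. Algebraic Geom.* **4** (1995), 201–222.
2. G. Boillat, Sur l'équation générale de Monge–Ampère d'ordre supérieur, *C. R. Acad. Sci. Paris Sér. I Math.* **315** (1992), 1211–1214.
3. Y. Brenier and L. Corrias, A kinetic formulation for multi-branch entropy solutions of scalar conservation laws, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **15** (1998), 169–190.
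4. M. D. Buhmann and A. Pinkus, Identifying linear combinations of ridge functions, *Adv. in Appl. Math.* **22** (1999), 103–118.
5. L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven, On generic identifiability of symmetric tensors of subgeneric rank, *Trans. Amer. Math. Soc.* **369** (2017), 4021–4042.
6. P. Diaconis and M. Shahshahani, On nonlinear functions of linear combinations, *SIAM J. Sci. Statist. Comput.* **5** (1984), 175–191.
7. B. Engquist and O. Runborg, Multi-phase computations in geometrical optics, *J. Comput. Appl. Math.* **74** (1996), 175–192.
8. K. Filom, K. P. Kording, and R. Farhoodi, PDE constraints on smooth hierarchical functions computed by neural networks, arXiv:2005.08859.
9. M. Fornasier, J. Vybíral, and I. Daubechies, Robust and resource efficient identification of shallow neural networks by fewest samples, arXiv:1804.01592.
10. P. A. Griffiths, Variations on a theorem of Abel, *Invent. Math.* **35** (1976), 321–390.
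11. P. Hartman and L. Nirenberg, On spherical image maps whose Jacobians do not change sign, *Amer. J. Math.* **81** (1959), 901–920.
12. A. Iarrobino and V. Kanev, "Power Sums, Gorenstein Algebras, and Determinantal Loci," Lecture Notes in Mathematics, Vol. 1721, Springer-Verlag, Berlin, 1999.
13. P.-E. Jabin, F. Otto, and B. Perthame, Line-energy Ginzburg–Landau models: zero-energy states, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* **1** (2002), 187–202.
14. M. Janzamin, H. Sedghi, and A. Anandkumar, Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods, arXiv:1506.08473.
15. V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions, *J. Approx. Theory* **75** (1993), 295–311.
16. A. Liu, Provably extracting the features from a general superposition, arXiv:2512.15987.
17. D. Mumford, "Algebraic Geometry I: Complex Projective Varieties," Springer-Verlag, Berlin, 1976.
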